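# Finite-Sample Credible Sets for Arbitrary Instrumental Variable Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible machine learning estimators are now common in instrumental variable (IV) regression, but their errors cannot be measured on held-out data. We show that, given a prior on the structural function alone, uncertainty quantification reduces to estimation. For bounded outcomes, we construct credible sets around an arbitrary estimator, for any bounded prior and any loss. Their prior-averaged coverage holds at every sample size, under arbitrary confounding, and with instruments of any strength. With high probability, the radius is at most an error quantile of the same estimator when the instrument is made half as strong. The construction manufactures validation data from the confounded sample, and its analysis rests on a sharp reverse hypercontractive inequality. We prove that no method can improve the factor one half, and we extend the coverage guarantee to fixed structural functions under a prior mass condition. Finally, we show that the prior is essential: uniform coverage over a class $\mathcal F$ can require order $\log|\mathcal F|$ times more data.

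## 1 Introduction

IV regression estimates the effect $f_0$ of a treatment $x$ on an outcome $y$ when the two share unobserved causes. The residual $y-f_0(x)$ may depend on $x$ in any way. It is only known to have mean zero given an instrument $z$.

Many kernel and neural network estimators are available for this problem (Hartford et al., 2017; Singh et al., 2019; Dikkala et al., 2020; Xu et al., 2021), and some attain minimax rates (Meunier et al., 2024; Kim et al., 2025). Measuring their error is harder. In supervised learning, one held-out sample does this for every estimator. In IV regression the held-out outcomes are confounded, and a small violation of the moment condition says little when the instrument is weak. Error bars are therefore derived one estimator at a time, usually in the large-sample limit and under assumptions on the first stage.

Quasi-Bayesian methods place a prior on $f_0$ and leave the rest of the data distribution unmodelled. Wang, Zhou, Ren and Zhu (2021), henceforth WZRZ, developed this approach for kernelized IV. Their Section 5 shows that the quasi-posterior variance dominates the prior-averaged squared error, however weak the instrument and however poor the first-stage model. That result assumes there is no confounding, and it fails without this assumption (Example 1). Their extension to neural networks is justified only in the kernel regime. This leaves a basic question: *does a prior on $f_0$ alone suffice for informative finite-sample error bars, under confounding and with flexible models?*

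In this work we show that it does, for every estimator. We round the outcomes to random signs, and *splice* pairs of observations so that each new record takes its treatment from one unit and its outcome from another. The new sample follows an IV model with the same $f_0$ and an instrument half as strong. Its distribution no longer depends on the confounding, so we can imitate it with functions drawn from the prior and observe the errors of the estimator directly.

Suppose $|y|\le1$ and the prior is bounded by $\rho<1$. Theorem 1 shows that the resulting set, at nominal error level $a$, misses $f_0$ with probability at most
$$2\,a^{(1-\rho)/(1+\rho)}.$$
The bound involves neither the sample size nor any property of the estimator. It needs no identification, link condition or first-stage accuracy. The radius is controlled by the actual error of the estimator, so it adapts to the unknown instrument strength. A two-round version brings the coverage arbitrarily close to the nominal level (Theorem 2).

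We also determine the limits of this reduction. Coverage extends to a fixed $f_0$ under a prior mass condition (Theorem 3). The exponent above is sharp, and no method can improve the factor one half. Without a prior, the reduction is false (Theorem 4). The last result is a precise sense in which a prior helps when instrument strength is unknown.

Section 2 sets up the problem and Section 3 gives the construction. Section 4 contains the coverage results and Section 5 the lower bounds. Section 6 reviews related work and Section 7 concludes. Proofs of the theorems are in the appendices.

## 2 Notations and Setup

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$. The sup norm is $\|\cdot\|_\infty$, and $\|\cdot\|_2$ is the $L_2$ norm under the relevant marginal of the data. For $t\in\mathbb R$, $\mathrm{Rd}(t)$ denotes a fresh random sign whose mean is $t$ clipped to $[-1,1]$. All spaces are standard Borel. Function evaluations, sup norms, estimators and losses are assumed jointly measurable.

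For $\rho\in(0,1)$ define
$$\gamma_\rho=\frac{1-\rho}{1+\rho},\qquad \psi_\rho(a)=(1+\rho)\,\rho^{-\rho/(1+\rho)}\,a^{\gamma_\rho}.$$
The prefactor is the exponential of the binary entropy of $\rho/(1+\rho)$. Hence $\psi_\rho(a)\le 2a^{\gamma_\rho}$, and $\psi_\rho(a)\to a$ as $\rho\to0$.

### 2.2 IV Regression with a Prior on the Structural Function

A *design* is a law $P$ of $(x,z)$. It has marginals $P_x,P_z$ and conditional expectation operator $Ef=\mathbb E(f(x)\mid z=\cdot)$. Let $\mathcal Q(P,f)$ be the set of laws of $(x,z,y)$ such that
$$(x,z)\sim P,\qquad |y|\le1,\qquad \mathbb E(y-f(x)\mid z)=0. \tag{1}$$

**Assumption 1.** (i) The prior $\Pi$ is supported on $\{\|f\|_\infty\le\rho\}$ for some $\rho\in(0,1)$. (ii) $f_0\sim\Pi$, and given $f_0=f$ the observations are i.i.d. from some $Q_f\in\mathcal Q(P,f)$.

When the outcomes and the prior are bounded, the numerical bounds here are a choice of units. The design $P$ does not depend on $f_0$, but is otherwise arbitrary and unknown. The family $\{Q_f\}$ is also arbitrary, so the confounding may be chosen adversarially as a function of $f_0$.

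We call a data-dependent set *valid at level $1-\alpha$* if it contains $f_0$ with probability at least $1-\alpha$, for every $P$ and $\{Q_f\}$. The probability includes the draw of $f_0$. Bayesian credible sets have this kind of coverage when the whole model is correct. We require it uniformly over everything that the prior leaves unspecified.

### 2.3 The Kernel Quasi-Posterior under Confounding

The quasi-posterior of WZRZ reweights a Gaussian process prior by $\exp\{-(f(X)-Y)^\top L(f(X)-Y)/(2\lambda)\}$. Here $X,Y$ collect the observed treatments and outcomes, $L=K_{zz}(K_{zz}+\nu I)^{-1}$, and $K_{zz}$ is the Gram matrix of the instruments. The classical many-instrument bias (Bekker, 1994) shows that its variance need not bound its error.

**Example 1.** Let $f_0(x)=w_0x$ with $w_0\sim\mathcal N(0,1)$. Let $x$ be a uniform sign independent of $z$, and let $y=f_0(x)+x$. The moment condition holds. With $S=X^\top LX$, the quasi-posterior of the slope has mean $(w_0+1)S/(\lambda+S)$ and variance $\lambda/(\lambda+S)$. Given the instruments, $S$ has mean $\operatorname{tr}L$ and variance at most $2\operatorname{tr}L$. So if $\lambda$ is fixed and $\operatorname{tr}L\to\infty$, the reported variance tends to zero while the error tends to one.

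### 2.4 Estimators and Diluted Instruments

An *estimator* $\mathcal A$ is any possibly randomized map of a sample $\mathcal D$ of $n$ triples. A *loss* $\ell(\hat f,f)$ is any known real function of its output and a candidate $f$. Examples are a Sobolev distance, the sup-norm distance, and the error in a nonlinear functional.

For $\theta\in(0,1]$, define the *diluted design*
$$P_\theta=\theta P+(1-\theta)P_x\otimes P_z .$$
Under $P_\theta$, a fraction $1-\theta$ of the population ignores the instrument. The operator becomes $E_\theta f=\theta Ef+(1-\theta)\int f\,dP_x$, which equals $\theta Ef$ for centred $f$. Our benchmark is the error of $\mathcal A$ at half strength, under the worst confounding:
$$\beta_n(t)=\int\sup_{Q\in\mathcal Q(P_{1/2},f)}Q^n\big(\ell(\mathcal A(\mathcal D),f)>t\big)\,\Pi(df). \tag{2}$$
The integral is an outer integral if necessary. The benchmark depends on $P$, so the analyst does not know it.

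## 3 Calibration by Rounding and Splicing

The sign $\mathrm{Rd}(y)$ has conditional mean $Ef_0(z)$ given $z$. A sign is determined in law by its mean, so the law of $(z,\mathrm{Rd}(y))$ does not depend on the confounding. Most estimators, however, also need a treatment in each record, and restoring $x$ would restore the confounding. The following lemma lets us borrow the treatment from another unit.

**Lemma 1 (splicing).** *Let $f$ be bounded and $(x',z')\sim P$. Independently, let $z\sim P_z$ and let $s$ be bounded with $\mathbb E(s\mid z)=Ef(z)$. Let $z^\sharp$ equal $z$ or $z'$ according to a fair coin. Then*
$$(x',z^\sharp)\sim P_{1/2},\qquad \mathbb E(s-f(x')\mid z^\sharp)=0.$$

*Proof.* The first claim is immediate. For bounded $g$, independence gives
$$\mathbb E[(s-f(x'))g(z)]=\operatorname{Cov}_P(f(x),g(z))=-\mathbb E[(s-f(x'))g(z')].$$
Averaging over the coin gives $\mathbb E[(s-f(x'))g(z^\sharp)]=0$. ∎

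**Algorithm 1.** The input is a prior $\Pi$, an estimator $\mathcal A$, a loss $\ell$, integers $1\le k\le m$, and $2n$ observations. Denote the observations by $(x_i,z_i,y_i)$ and $(x_i',z_i',y_i')$, $i\in[n]$.

1. For each $i$, let $z_i^\sharp$ be $z_i$ or $z_i'$ according to a fair coin. Draw one random seed for $\mathcal A$.
2. Set $s_i^0=\mathrm{Rd}(y_i)$. For $j\in[m]$, draw $f_j\sim\Pi$ independently and set $s_i^j=\mathrm{Rd}(f_j(x_i))$.
3. For $j=0,\dots,m$, compute $\hat f_j=\mathcal A\big((x_i',z_i^\sharp,s_i^j)_{i\in[n]}\big)$.
4. Let $R$ be the $k$-th largest of $T_j=\ell(\hat f_j,f_j)$, $j\in[m]$. Return $\hat C=\{f:\ell(\hat f_0,f)\le R\}$.

We write $a=k/(m+1)$ for the nominal error level and $T_0=\ell(\hat f_0,f_0)$ for the true error. The cost is that of training an ensemble of $m+1$ models. The functions $\hat f_0+f_j-\hat f_j$ play the role of posterior draws, and one ensemble serves every loss. Since $\mathcal A$ is arbitrary, it may include tuning, feature learning and non-convex optimization that has not converged.

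**Remark 1 (two-sample estimators).** Two-stage methods such as those of Hartford et al. (2017), Singh et al. (2019) and Xu et al. (2021) need only a sample of $(x,z)$ pairs and a separate sample of $(z,y)$ pairs. They can be given $(x_i',z_i')_i$ and $(z_i,s_i^j)_i$ directly. Theorem 1 then holds with the same proof, and with their error at the undiluted design as the benchmark. If moreover $y\in\{\pm1\}$, the estimator runs on unmodified data.

## 4 Non-asymptotic Analysis

### 4.1 Coverage and Radius

Our main result is the following.

**Theorem 1.** *Under Assumption 1, for every $n,m,k$, every estimator and every loss, Algorithm 1 satisfies*
$$\mathbb P(f_0\notin\hat C)=\mathbb P(T_0>R)\le\psi_\rho(a),\qquad \mathbb P(T_0<R)\le\psi_\rho(1-a), \tag{3}$$
*and, for every $t\in\mathbb R$,*
$$\mathbb P(R>t)\le\frac{\mathbb P(T_0>t)}{a}\le\frac{\beta_n(t)}{a}. \tag{4}$$

The proof is in Appendix A.3. By (3), $\hat C$ is valid at level $1-\alpha$ once $\psi_\rho(a)\le\alpha$. For example, with $\rho=1/5$, the largest of $175$ simulated errors gives 95% coverage in every problem satisfying Assumption 1. By (4), any rate that $\mathcal A$ attains at $P_{1/2}$ is inherited by the radius, without being known to the analyst.

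The theorem does not follow from exchangeability. All simulations reuse the same treatments $x_i$, and these may determine the real outcomes. Moreover, a simulated sign has mean $f(x_i)$, whereas it should have mean $Ef(z_i)$. This discrepancy occurs in all $n$ coordinates, so the simulation law is typically almost singular with respect to the law it imitates. The proof uses the fact that $\mathcal A$ never sees $x_1,\dots,x_n$. We show that an event chosen without seeing them is unlikely to lose much probability under the simulation law, whatever its complexity.

**Remark 2 (model selection).** Run Algorithm 1 with $N$ estimators and keep the one with the smallest radius. By a union bound its set has miscoverage at most $N\psi_\rho(a)$, and its radius satisfies (4) for every candidate. Models can thus be compared in the loss of interest, rather than in the weaker norm $\|E(\cdot)\|_2$.

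**Remark 3 (unbounded problems).** Without the bounds on $y$ and $\Pi$, simulate from $\Pi$ conditioned on $\|f\|_\infty\le\rho$. The miscoverage is then at most
$$\psi_\rho(a)+\Pi(\|f\|_\infty>\rho)+\tfrac n2\,\mathbb E(|y|-1)_+ .$$
For subgaussian outcomes and a Gaussian process prior with bounded paths, both extra terms vanish after dividing $y$ and $f$ by a large multiple of $\sqrt{\log n}$.

### 4.2 Exact Calibration

The gap between $\psi_\rho(a)$ and $a$ comes from reusing the treatments. It disappears if enough unlabelled data are available.

**Proposition 1.** *Suppose each simulation $j\in[m]$ uses its own fresh sample of $n$ pairs from $P$ in place of $(x_i,z_i)_{i\in[n]}$. Then (4) holds, and $\mathbb P(T_0>R)\le a\le\mathbb P(T_0\ge R)$.*

One can get arbitrarily close to this without such data, by rounding residuals in place of outcomes. Suppose $|y-f_0(x)|\le B$, which always holds with $B=2$. Fix $\tau\in(0,1)$, let $M=B/(1-\tau)$, and set aside $2n_1$ further observations.

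In the *first round*, run Steps 1–3 on these observations with the damped signs $\mathrm{Rd}(\tau y_i)$ and $\mathrm{Rd}(\tau f_j(x_i))$, using any pilot estimator. Call its outputs $h_0,\dots,h_m$. They are intended to estimate $f_0,\dots,f_m$.

In the *second round*, run Algorithm 1 on the main sample with the same $f_j$. Replace the outcome $s_i^j$ of each spliced record by
$$h_j(x_i')+M\,\mathrm{Rd}\Big(\frac{y_i^j-h_j(x_i)}{M}\Big),\qquad y_i^0=y_i,\quad y_i^j=f_j(x_i)\ \ (j\ge1). \tag{5}$$
In Step 4, set $T_j=\infty$ for each $j\in[m]$ with $\|h_j-f_j\|_\infty>\tau M$.

**Theorem 2.** *Let Assumption 1 hold, and let $\eta=\mathbb P(\|h_0-f_0\|_\infty>\tau M)$. Define $\beta_n'$ as in (2), with the constraint $|y|\le1$ replaced by $|y-f(x)|\le B/\gamma_\tau$. Then the two-round procedure satisfies, for all $t\in\mathbb R$,*
$$\mathbb P(T_0>R)\le\psi_\tau(a),\qquad \mathbb P(T_0<R)\le\psi_\tau(1-a)+\eta,\qquad \mathbb P(R>t)\le\frac{\eta+\beta_n'(t)}{a}.$$

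The proof is in Appendix A.4. The first bound holds even if the pilot fails, and it tends to $a$ as $\tau\to0$. If also $\eta\to0$, the coverage tends to $1-a$ up to ties, and the residual bound faced by the estimator tends to $B$. This requires sup-norm consistency of the pilot, but no rate of convergence and no asymptotic normality.

### 4.3 Rates for Kernelized IV

We illustrate the radius bound with the estimator of WZRZ. Their Section 4.1 assumes bounded residuals, regularity of a kernel with RKHS $\mathcal H$, and the following conditions.

- The Mercer eigenvalues of the kernel are of order $j^{-(b+1)}$, with $b>1$. Write $\|\cdot\|_{b'}$ for the norm of the power space $[\mathcal H]^{b'/(b+1)}$. For some $b'<b$, this norm dominates the sup norm.
- The singular values of $E$ are of order $j^{-p}$. Link and reverse link conditions bound $\|Ef\|_2$ above and below in terms of the Mercer coefficients of $f$.
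- The first-stage RKHS $\mathcal I$ has a uniformly bounded unit ball, with squared critical radius $O(n^{-(b+2p)/(b+2p+1)})$, and $\|Ef\|_{\mathcal I}\lesssim\|f\|_b$.

Let $\epsilon_{b',n}=n^{-(b-b')/(2(b+2p+1))}$ for $0\le b'<b$. They show that their suitably tuned quasi-posterior mean satisfies
$$\mathbb P(\|\hat f-f_0\|_{b'}>K\epsilon_{b',n})\to0 \tag{6}$$
for a constant $K$. The convergence is uniform over data distributions satisfying the assumptions with $\|f_0\|_b$ bounded (their Sections 2.1, 4.2 and 4.3). The rate $\epsilon_{0,n}$ is the minimax $L_2$ rate.

**Corollary 1.** *Let Assumption 1 hold, with $\Pi$ supported on a bounded set in $\|\cdot\|_b$. Let $\mathcal A$ be the estimator in (6), let $\ell(\hat f,f)\lesssim\|\hat f-f\|_{b'}$, and fix $m,k$. If $P$ satisfies the assumptions above and $1\in\mathcal I$, then $\mathbb P(R>K'\epsilon_{b',n})\to0$ for a constant $K'$. The same holds for the two-round procedure with a suitable pilot, any fixed $\tau$ and $n_1\to\infty$, and then $\eta\to0$.*

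The proof is in Appendix A.5. The assumptions on $P$ now affect only the size of the set. If they fail, or the estimator is tuned for the wrong $p$, the set remains valid.

### 4.4 Frequentist Properties of the Credible Sets

Now let $f_0$ be fixed and let $\ell$ be a pseudometric. Define
$$\varphi_n(f_0,\epsilon)=-\log\int_{\{\ell(f,f_0)\le\epsilon\}}\exp\Big(-\frac{n\|E(f-f_0)\|_2^2}{1-\rho^2}\Big)\,\Pi(df).$$

**Theorem 3.** *Let $\Pi$ satisfy Assumption 1(i), and let the data be i.i.d. from any $Q\in\mathcal Q(P,f_0)$. For every estimator and every $\epsilon\ge0$, Algorithm 1 satisfies*
$$\mathbb P\big(\ell(\hat f_0,f_0)>R+\epsilon\big)\le2\big(a^{1-\rho}e^{\varphi_n(f_0,\epsilon)}\big)^{1/3},\qquad \mathbb P(R>t)\le\frac{\beta_n(t)}a .$$

The proof is in Appendix A.6. Suppose $\Pi$ gives mass at least $e^{-n\delta_n^2}$ to the set $\{\ell(f,f_0)\le\epsilon_n,\ \|E(f-f_0)\|_2\le\delta_n\}$, with $n\delta_n^2\to\infty$. This is the usual prior mass condition (Ghosal et al., 2000), and it gives $\varphi_n\lesssim n\delta_n^2$. Taking $\log(1/a)$ to be a large multiple of $n\delta_n^2$ yields a frequentist confidence ball, with no entropy or testing condition. Its radius is $O_{\mathbb P}(\epsilon_n)$ if $\beta_n(K\epsilon_n)=o(a)$ for some $K$.

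Weakening the instrument only decreases $\varphi_n$, so it does not harm this coverage guarantee. On the other hand, such a small $a$ needs exponentially many simulations in Algorithm 1 as stated.

## 5 Discussion of Optimality

Theorem 1 loses an exponent $\gamma_\rho$, halves the instrument strength, and averages over a prior. The first loss is sharp for Algorithm 1. The other two cannot be avoided by any method.

**Theorem 4.**

*(i) For every $\rho\in(0,1)$, $\gamma'>\gamma_\rho$ and $C>0$, there is an instance of Theorem 1 with $\mathbb P(f_0\notin\hat C)>Ca^{\gamma'}$.*

*(ii) Let $\theta\in(1/2,1]$. There exist a uniform prior on two functions $f_+,f_-$ satisfying Assumption 1(i), a family of designs $\mathcal P$, and $c>0$ with the following properties.*

- *One estimator recovers $f_0$ from $n$ observations with error probability at most $e^{-cn}$, for all $P\in\mathcal P$ and $Q\in\mathcal Q(P_\theta,f_0)$.*
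- *For every sample size $N$ and every set valid at level $1-\alpha$, $\alpha>0$, there is $P\in\mathcal P$ under which, with $y=f_0(x)$, the set contains both functions with probability at least $1-3\alpha$.*

*(iii) For every $d\ge1$ there exist a class $\mathcal F$ of fewer than $2^{d+1}$ functions bounded by $1/2$, a functional $\sigma:\mathcal F\to\{\pm1\}$, and a design $P$ with the following properties.*

- *One estimator recovers $\sigma(f)$ from $n$ observations with error probability at most $e^{-n/512}$, for all $f\in\mathcal F$ and $Q\in\mathcal Q(P_{1/2},f)$.*
- *Suppose a set computed from $N\le d$ observations covers $\sigma(f)$ with probability at least $1-\alpha$, for every $f\in\mathcal F$, every design and every confounding. Then for some $f\in\mathcal F$ and $Q\in\mathcal Q(P,f)$, it contains both signs with probability at least $1-2\alpha-2^{(N-d)/2}$.*

The proof is in Appendix B. Part (ii) shows that $\theta=1/2$ is a threshold. The accuracy of every estimator at half strength can be certified from $2n$ observations. At any higher strength, there is an accurate estimator that no valid set can match uniformly, at any sample size.

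In part (iii), Algorithm 1 with the zero-one loss is valid for any prior on $\mathcal F$. Under $P$ it returns a single sign with high probability from $O(\log(1/\alpha))$ observations, whatever $d$ is. Uniform coverage instead needs about $\log_2|\mathcal F|$ observations. This order is attained by the uniform prior at error level $\alpha/|\mathcal F|$. In the unconfounded analysis of WZRZ, one variance bounds both the worst-case and the prior-averaged error. For general IV problems, certifying the former can be arbitrarily harder.

## 6 Related Work

### 6.1 Quasi-Bayesian Analysis and IV

Chernozhukov and Hong (2003) proved asymptotic calibration of parametric quasi-posteriors. For nonparametric models, Kato (2013) and Kankanala (2025) establish contraction rates and Bernstein–von Mises theorems, and the latter obtains asymptotically exact coverage for certain optimally weighted credible sets. WZRZ show that their credible balls have radii of the correct order. Wang, Zhou and Zhu (2022) allow a learned first stage, and Zhang et al. (2026) propose another Gaussian process model and evaluate its coverage empirically. The coverage theorems in this literature hold at a fixed $f_0$, but are asymptotic and tied to a particular model. To our knowledge, no earlier result gives finite-sample coverage under arbitrary confounding together with a radius governed by an arbitrary estimator.

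### 6.2 Frequentist Inference

Test inversion gives validity under weak instruments (Anderson and Rubin, 1949), but the size of the set is determined by the chosen test. Honest asymptotic bands are known for Tikhonov and sieve estimators (Babii, 2020; Chen et al., 2025). Debiased methods allow machine learning estimators in inference on functionals, under rate conditions (Bennett et al., 2022; van der Laan et al., 2025). Lee et al. (2026) study distribution-free prediction of missing outcomes with instruments, which is a different target. Theorem 4(iii) shows that results with uniform coverage cannot be as general as Theorem 1.

### 6.3 Other Related Work

Checking a method on data simulated from the prior is standard when the entire model can be simulated (Cook et al., 2006). Proposition 1 uses the rank argument of Monte Carlo tests (Dwass, 1957). Balazadeh et al. (2026) learn IV bounds from simulated causal models, whereas we do not model the confounding. Ensembles built from prior draws go back to Osband et al. (2018) and Ciosek et al. (2020), and Zanger et al. (2026) relate them to posteriors in the kernel regime. Rounding bounded outcomes to bits is a familiar device (e.g., Agrawal and Goyal, 2012), and two-sample IV appears in Angrist and Krueger (1992). We are not aware of an earlier use of Lemma 1.

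For uniformly distributed bits, the inequality in Appendix A.2 is that of Borell (1982). Mossel et al. (2013) treat resampling noise on general product spaces. We need the sharp exponents for an arbitrary input law, and obtain them from the contraction argument of Birkhoff (1957). Gautier et al. (2021) use Birkhoff's theorem in a related way for matrix norms. The construction in Theorem 4(ii) is of the type used to show the hardness of conditional independence testing (Shah and Peters, 2020).

## 7 Conclusion

A prior on the structural function is enough to give any IV estimator finite-sample error bars that track its own accuracy. Several limitations remain. The sets are not posteriors, since their coverage is not conditional on the outcomes. Rounding and splicing lose efficiency, and we have not studied this loss numerically. The construction also uses the additive form of the residual, so it does not cover quantile IV. It would be interesting to identify the function classes for which the reduction holds with uniform coverage.

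## Appendix A. Proofs of the Coverage Results

### A.1 Additional Notations and Conventions

Put $r=1-\rho$ and $q=(1-\rho)/\rho$, so that $1+q=q/r=1/\rho$. For a positive random variable $F$ and $t\ne0$, write $\|F\|_{(t)}=(\mathbb EF^t)^{1/t}$. Write $\operatorname{osc}h=\sup h-\inf h$.

For $F$ bounded away from zero and infinity, the reverse Hölder inequality gives
$$\|F\|_{(-q)}=\inf\{\mathbb E[FH]:H>0,\ \|H\|_{(q/(1+q))}=1\}.$$
As an infimum of linear functionals, $\|\cdot\|_{(-q)}$ is superadditive under sums and integrals. This is the reverse Minkowski inequality.

Let $U$ be the $k$-th smallest of $m$ uniform variables on $[0,1]$, independent of everything else. Then $\mathbb EU=a$, and
$$\mathbb P(\mathrm{Bin}(m,u)<k)=\mathbb P(U>u). \tag{7}$$

### A.2 Auxiliary Results

**Lemma 2.** *Let $\xi$ be any random variable in $[-\rho,\rho]$, and let $s$ be a sign with $\mathbb E(s\mid\xi)=\xi$. For every $g:\{\pm1\}\to(0,\infty)$,*
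$$\|\mathbb E(g(s)\mid\xi)\|_{(-q)}\ge\|g(s)\|_{(r)}.$$

*Proof.* By homogeneity and a change of sign, assume $g(s)=e^{\lambda s}$ with $\lambda\ge0$.

*(Step 1)* Let $G(\xi)=\cosh\lambda+\xi\sinh\lambda$ and $h=G^{-1/\rho}$. Define
$$\Phi(\lambda)=\log\|G(\xi)\|_{(-q)}-\log\|e^{\lambda s}\|_{(r)}.$$
Then $\Phi(0)=0$, and
$$\Phi'(\lambda)=\frac{\mathbb E[s\,e^{\lambda s}h(\xi)]}{\mathbb E[e^{\lambda s}h(\xi)]}-\frac{\mathbb E[s\,e^{r\lambda s}]}{\mathbb E[e^{r\lambda s}]}.$$
Both terms are means of $s$ under reweightings of its law. Let $h_\pm=\mathbb E(h(\xi)\mid s=\pm1)$. The first reweighting adds $2\lambda+\log(h_+/h_-)$ to the log-odds of $s=1$, and the second adds $2(1-\rho)\lambda$. So $\Phi'(\lambda)\ge0$ follows from
$$|\log(h_+/h_-)|\le2\rho\lambda. \tag{8}$$

*(Step 2)* Convexity of $\operatorname{artanh}$ on $[0,1)$ gives
$$\operatorname{osc}\log G\le2\operatorname{artanh}(\rho\tanh\lambda)\le2\rho\lambda .$$
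Hence $\operatorname{osc}\log h\le2\lambda$.

Let $\nu_\pm$ be the law of $\xi$ given $s=\pm1$. For $t\in[0,1]$, let $\nu_{\pm,t}$ be the probability measure proportional to $h^t\nu_\pm$. The density $d\nu_{+,t}/d\nu_{-,t}$ is proportional to $(1+\xi)/(1-\xi)$, so its logarithm has oscillation at most $\Delta=4\operatorname{artanh}\rho$. The log-odds of any event under the two measures therefore differ by at most $\Delta$, and its probabilities differ by at most $\tanh(\Delta/4)=\rho$. Differentiating $t\mapsto\log\int h^t\,d\nu_\pm$, we obtain
$$|\log(h_+/h_-)|=\Big|\int_0^1\!\int\log h\;d(\nu_{+,t}-\nu_{-,t})\,dt\Big|\le\rho\,\operatorname{osc}\log h\le2\rho\lambda.$$
This proves (8). ∎

The next two results use the following setting. The vector $X=(x_1,\dots,x_n)$ has independent coordinates, and $f\sim\Pi$ is independent of $X$. Signs $s=(s_1,\dots,s_n)$ are generated in sequence, with
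$$\mathbb E(s_i\mid f,X,s_1,\dots,s_{i-1})=\xi_i(f,x_i,s_1,\dots,s_{i-1})\in[-\rho,\rho]. \tag{9}$$
Let $\mu$ be the law of $(f,s)$, and let $\hat\mu$ be its conditional law given $X$.

**Lemma 3.** *For every event $A$ with $\mu(A)>0$ and every $u>0$,*
$$\mathbb P(\hat\mu(A)\le u)\le u^q\mu(A)^{-1/\rho}.$$

*Proof.* *(Step 1)* Fix $f$. We show by induction on $n$ that every positive $g$ on $\{\pm1\}^n$ satisfies
$$\|\mathbb E(g(s)\mid X)\|_{(-q)}\ge\|g(s)\|_{(r)}. \tag{10}$$
The case $n=0$ is trivial. For $n\ge1$, write
$$\mathbb E(g(s)\mid X)=\sum_{e=\pm1}\frac{1+e\,\xi_1(f,x_1)}2\,G_e,\qquad G_e=\mathbb E(g(s)\mid X,s_1=e).$$
By (9), $G_e$ depends only on $x_2,\dots,x_n$, and these are independent of $(x_1,s_1)$. The induction hypothesis gives
$$\|G_e\|_{(-q)}\ge\bar g(e):=\mathbb E(g(s)^r\mid s_1=e)^{1/r}.$$
Take the norm in (10) over $x_2,\dots,x_n$ first, and apply the reverse Minkowski inequality. The left side of (10) is then at least $\|\mathbb E(\bar g(s_1)\mid x_1)\|_{(-q)}$. By Lemma 2, this is at least $\|\bar g(s_1)\|_{(r)}=\|g(s)\|_{(r)}$.

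*(Step 2)* For each $f$, apply (10) to $g=\mathbf 1_A(f,\cdot)+\varepsilon$. The reverse Minkowski inequality and Jensen's inequality give
$$\|\hat\mu(A)+\varepsilon\|_{(-q)}\ge\int\mu(A\mid f)^{1/r}\,\Pi(df)\ge\mu(A)^{1/r}.$$
By Markov's inequality, $\mathbb P(\hat\mu(A)\le u)\le(u+\varepsilon)^q\mu(A)^{-q/r}$. Let $\varepsilon\to0$. ∎

**Proposition 2.** *Let $(f_0,s^0)$ have law $\mu$, with arbitrary dependence on $X$. Given $(X,f_0,s^0)$, let $(f_j,s^j)$, $j\in[m]$, be i.i.d. from $\hat\mu$. Let $T_j=T(f_j,s^j)$ for a function $T$ with values in $[-\infty,\infty]$, and let $R$ be the $k$-th largest of $T_1,\dots,T_m$. Then*
$$\mathbb P(T_0>R)\le\psi_\rho(a),\qquad\mathbb P(T_0<R)\le\psi_\rho(1-a),\qquad\mathbb P(R>t)\le\mathbb P(T_0>t)/a.$$

*Proof.* *(Step 1)* Let $\hat u=\hat\mu\{(f,s):T(f,s)\ge T_0\}$. For $\pi\in(0,1)$, choose $t_\pi$ with
$$\mu(T>t_\pi)\le\pi\le\mu(T\ge t_\pi).$$
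If $\hat u\le u$, then either $T_0>t_\pi$ or $\hat\mu(T\ge t_\pi)\le u$. Lemma 3 gives
$$\mathbb P(\hat u\le u)\le\pi+u^q\pi^{-1/\rho}.$$
This is trivially true for $\pi\ge1$ as well. Taking $\pi=\rho^{-\rho/(1+\rho)}u^{\gamma_\rho}$ yields $\mathbb P(\hat u\le u)\le\psi_\rho(u)$.

*(Step 2)* We have $T_0>R$ exactly when fewer than $k$ of $T_1,\dots,T_m$ are at least $T_0$. Given $(X,f_0,s^0)$, their number is $\mathrm{Bin}(m,\hat u)$. By (7) and concavity of $\psi_\rho$,
$$\mathbb P(T_0>R)=\mathbb P(\hat u<U)\le\mathbb E\psi_\rho(U)\le\psi_\rho(a).$$
Replacing $T$ by $-T$ and $k$ by $m+1-k$ gives the second claim. Finally, $R>t$ requires at least $k$ of $T_1,\dots,T_m$ to exceed $t$. Each has the same marginal law as $T_0$, so $\mathbb P(R>t)\le(m/k)\,\mathbb P(T_0>t)$. ∎

### A.3 Proofs of Theorem 1, Remark 3 and Proposition 1

*Theorem 1.* Let $\mathcal G$ be generated by $(x_i',z_i',z_i)_{i\in[n]}$, the coins and the seed. Since $P$ does not depend on $f_0$, the pair $(\mathcal G,X)$ is independent of $f_0$.

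Condition on $\mathcal G$. The $x_i$ are independent with laws $P(\cdot\mid z_i)$, and the simulations follow (9) with $\xi_i=f(x_i)$. Under $\mu$, therefore, $f\sim\Pi$ and the signs are independent given $f$, with means $Ef(z_i)$.

The real signs are independent given $(\mathcal G,f_0)$. By (1), their means are $\mathbb E(y_i\mid z_i,f_0)=Ef_0(z_i)$. So $(f_0,s^0)$ also has conditional law $\mu$. Moreover, $T_j=T(f_j,s^j)$ for all $j\ge0$, where the function $T$ is determined by $\mathcal G$. Apply Proposition 2 and average over $\mathcal G$. This gives (3) and the first inequality in (4).

Given $f_0$ alone, the records $(x_i',z_i^\sharp,s_i^0)$ are i.i.d. Their law belongs to $\mathcal Q(P_{1/2},f_0)$ by Lemma 1. Hence $\mathbb P(T_0>t)\le\beta_n(t)$. ∎

*Remark 3.* Condition on $\|f_0\|_\infty\le\rho$. Given $(\mathcal G,f_0)$, clipping changes the mean of $s_i^0$ by at most $\mathbb E((|y_i|-1)_+\mid z_i,f_0)$. We can restore the mean $Ef_0(z_i)$ by flipping each sign independently, with probability at most half this amount. Proposition 2 applies to the corrected signs. A union bound over the flips and the event $\|f_0\|_\infty>\rho$ gives the claim. ∎

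*Proposition 1.* Condition on $(x_i',z_i')_{i\in[n]}$, the coins and the seed. For each $j=0,\dots,m$, we have $f_j\sim\Pi$, independent instruments drawn from $P_z$, and conditionally independent signs with means given by $Ef_j$. These $m+1$ collections are independent, so $T_0,\dots,T_m$ are exchangeable. With ties broken at random, $T_0$ is among the $k$ largest with probability $a$. This event contains $\{T_0>R\}$ and is contained in $\{T_0\ge R\}$. The proof of (4) is unchanged. ∎

### A.4 Proof of Theorem 2

Let $\mathcal G$ be as above, now including both rounds. Call run $j\ge0$ *good* if $\|h_j-f_j\|_\infty\le\tau M$. Given $\mathcal G$, this is determined by $f_j$ and the first-round signs.

*(Step 1)* For the analysis, modify every run that is not good, including run $0$. Replace its second-round signs by fair coins, and give it score $\infty$. This leaves $R$ unchanged. It replaces $T_0$ by a variable $\tilde T_0\ge T_0$ with $\mathbb P(\tilde T_0\ne T_0)\le\eta$.

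Given $\mathcal G$, the modified simulations satisfy (9) with $\tau$ in place of $\rho$. In the first round $\xi_i=\tau f(x_i)$, and in the second
$$\xi_i=\mathbf 1_{\rm good}\,(f-h)(x_i)/M.$$

*(Step 2)* If run $0$ is good, then $|y_i-h_0(x_i)|\le B+\tau M=M$, so there is no clipping in (5). Given $\mathcal G$, $f_0$ and the earlier signs, the pair $(x_i,y_i)$ still has law $Q_{f_0}(\cdot\mid z_i)$. The next modified real sign therefore has conditional mean $\tau Ef_0(z_i)$ in the first round, and $\mathbf 1_{\rm good}\,E(f_0-h_0)(z_i)/M$ in the second.

These are also the successive conditional means under $\mu$, so the modified real run has law $\mu$. Proposition 2 applied to $\tilde T_0$ gives the first two claims, and
$$\mathbb P(R>t)\le\big(\eta+\mathbb P(\text{run 0 is good},\ T_0>t)\big)/a.$$

*(Step 3)* Condition on $(f_0,h_0)$, with run $0$ good. Apply Lemma 1 to the function $f_0-h_0$ and to $M$ times the second-round sign. It shows that the records with outcomes (5) are i.i.d., have design $P_{1/2}$, and satisfy the moment condition for $f_0$. Their residuals are bounded by $M+\tau M=B/\gamma_\tau$. So the last probability above is at most $\beta_n'(t)$. ∎

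### A.5 Proof of Corollary 1

The designs $P$ and $P_{1/2}$ have the same marginals. With $\bar f=\int f\,dP_x$, we have $\|E_{1/2}f\|_2^2=\tfrac14\|Ef\|_2^2+\tfrac34\bar f^2$. Since $|\bar f|\le\|Ef\|_2$,
$$\tfrac12\|Ef\|_2\le\|E_{1/2}f\|_2\le\|Ef\|_2 .$$
Both link conditions are thus preserved, and so is the order of the singular values, by the min-max principle. Also,
$$\|E_{1/2}f\|_{\mathcal I}\le\|Ef\|_{\mathcal I}+|\bar f|\,\|1\|_{\mathcal I}\lesssim\|f\|_b .$$
So (6) holds at $P_{1/2}$. Hence $\beta_n(K'\epsilon_{b',n})$ and $\beta_n'(K'\epsilon_{b',n})$ tend to zero for large $K'$, and (4) gives the first claim.

For the second claim, the first-round records have structural function $\tau f_0$. Take as pilot $\tau^{-1}$ times the same estimator. Applying (6) in a power norm that dominates the sup norm gives $\eta\to0$. Now use Theorem 2. ∎

### A.6 Proof of Theorem 3

The radius $R$ does not use the real outcomes, so its law is the same as in Theorem 1. This proves the second claim. For the first, write $\varphi=\varphi_n(f_0,\epsilon)$ and assume it is finite. Let $\mathcal B=\{f:\ell(f,f_0)\le\epsilon\}$.

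*(Step 1)* Define
$$W_f=\prod_{i=1}^n\Big(1+\frac{(E(f-f_0)(z_i))^2}{1-\rho^2}\Big),\qquad V=\int_{\mathcal B}W_f^{-1}\,\Pi(df).$$
With $D_f=n\|E(f-f_0)\|_2^2/(1-\rho^2)$, independence gives $\mathbb EW_f\le e^{D_f}$. The measure $\tilde\Pi(df)=e^{\varphi-D_f}\mathbf 1_{\mathcal B}(f)\,\Pi(df)$ is a probability measure. Jensen's inequality gives $V^{-1}\le e^{\varphi}\int e^{-D_f}W_f\,\tilde\Pi(df)$. Hence $\mathbb EV^{-1}\le e^\varphi$.

*(Step 2)* Condition on $\mathcal G$. Let $\mu_f$ be the law of independent signs with means $Ef(z_i)$, so that $s^0\sim\mu_{f_0}$. Write $\hat f(s)$ for the estimate computed from signs $s$. Fix $\pi\in(0,1)$ and choose $t_\pi$ with
$$\mathbb P(T_0>t_\pi\mid\mathcal G)\le\pi\le\mathbb P(T_0\ge t_\pi\mid\mathcal G).$$
Let $A_0=\{s:\ell(\hat f(s),f_0)\ge t_\pi\}$.

The $\chi^2$ divergence of a sign with mean $v_0$ from one with mean $v$ is $(v_0-v)^2/(1-v^2)$. So $1+\chi^2(\mu_{f_0}\|\mu_f)\le W_f$ for $\Pi$-almost every $f$, and the Cauchy–Schwarz inequality gives $\mu_f(A_0)\ge\pi^2/W_f$. By the triangle inequality, the event $A=\{(f,s):\ell(\hat f(s),f)\ge t_\pi-\epsilon\}$ contains $\mathcal B\times A_0$. Therefore $\mu(A)\ge\pi^2V$. Lemma 3 and the bound $\min(1,v)\le v^\rho$ now give
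$$\mathbb P(\hat\mu(A)\le u\mid\mathcal G)\le\frac{u^{1-\rho}}{\pi^2V}.$$

*(Step 3)* If $T_0>R+\epsilon$, then either $T_0>t_\pi$ or fewer than $k$ simulations fall in $A$. By (7), the two steps above and Jensen's inequality,
$$\mathbb P(T_0>R+\epsilon)\le\pi+\pi^{-2}\,\mathbb EU^{1-\rho}\;\mathbb EV^{-1}\le\pi+\pi^{-2}a^{1-\rho}e^\varphi.$$
Take $\pi=(a^{1-\rho}e^\varphi)^{1/3}$. The claim is trivial if this is at least one. ∎

## Appendix B. Proof of Theorem 4

### B.1 Part (i)

Let $z$ be constant and let $x$ be a uniform sign. Let $\Pi$ be the point mass at $f_0(x)=-\rho x$, and let $y=x$. Assumption 1 holds. Let $\mathcal A$ return the average outcome, with the one-sided loss $\ell(\hat t,f)=\hat t-(f(1)+f(-1))/2$. Take $k=1$.

Then $\sqrt nT_0=V_n:=n^{-1/2}\sum_ix_i$. Given $X$, the variable $\sqrt nT_1$ is a normalized sum of independent signs, with mean $-\rho V_n$ and variance $1-\rho^2$. Let $\bar\Phi$ be the standard normal tail function. By the Berry–Esseen theorem, uniformly in $X$,
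$$\hat u=\mathbb P(T_1\ge T_0\mid X)=\bar\Phi\big(V_n/\sqrt{\gamma_\rho}\big)+O(n^{-1/2}).$$
Since $(1-a)^m\ge e^{-1}$, we have $\mathbb P(T_0>R)=\mathbb E(1-\hat u)^m\ge e^{-1}\mathbb P(\hat u\le a)$. As $n\to\infty$, the last probability tends to $\bar\Phi(\sqrt{\gamma_\rho}\,\bar\Phi^{-1}(a))$. This limit is $a^{\gamma_\rho+o(1)}$ as $a\to0$. Choose $a$ small and then $n$ large. ∎

### B.2 Part (ii)

Choose $\rho\in(0,1)$ with $\kappa:=\theta(1+\rho)-1>0$, and let $f_\sigma(x)=\sigma\rho x$ for $x,\sigma\in\{\pm1\}$. For $J\in\mathbb N$ and $\omega\in\{\pm1\}^J$, define a design $P^\omega$ as follows. The instrument $z=(l,e)$ is uniform on $[J]\times\{\pm1\}$, and $x=\phi(z):=\omega_le$. Let $\mathcal P$ consist of all these designs.

*(Step 1)* Under any $Q\in\mathcal Q(P^\omega_\theta,f_\sigma)$, we have $\mathbb E[x\phi(z)]=\theta$ and $\mathbb E[\sigma y\phi(z)]=\rho\theta$. Taking expectations in
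$$(1-x\phi(z))(1-\sigma y\phi(z))\ge0$$
gives $\sigma\,\mathbb E[xy]\ge\kappa$. By Hoeffding's inequality, the sign of $\sum_ix_iy_i$ equals $\sigma$ except with probability at most $e^{-n\kappa^2/2}$.

*(Step 2)* Let $Q_\sigma$ be the law under which $z$ is as above, $x$ is an independent uniform sign, and $y=\sigma\rho x$. It satisfies the moment condition for both $f_+$ and $f_-$. Using $Q_\sigma$ regardless of $f_0$ is therefore allowed by Assumption 1. Validity of a set $\hat C$ gives
$$\tfrac12Q_\sigma^N(f_+\in\hat C)+\tfrac12Q_\sigma^N(f_-\in\hat C)\ge1-\alpha .$$
So under $Q_\sigma^N$, the set contains both functions with probability at least $1-2\alpha$.

*(Step 3)* Draw $\omega$ uniformly, and then draw $N$ observations from $P^\omega$ with $y=f_\sigma(x)$. Unless two observations share the index $l$, the treatments are uniform signs independent of each other and of the instruments. The sample is thus within total variation distance $N^2/J$ of $Q_\sigma^N$. Take $J\ge N^2/\alpha$. On average over $\omega$ and $\sigma$, the set contains both functions with probability at least $1-3\alpha$. Hence this holds for some $\omega$. ∎

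### B.3 Part (iii)

Let $x=(v,w)\in\{\pm1\}\times\{\pm1\}^d$. For nonempty $S\subset[d]$, write $\chi_S(w)=\prod_{l\in S}w_l$. Let $\mathcal F$ consist of the functions
$$f_{\sigma,S}(x)=\tfrac14\big(\sigma v+\chi_S(w)\big),\qquad\sigma\in\{\pm1\},$$
and let the functional be $\sigma$. Under $P$, let $z$ be a uniform sign, let $\mathbb E(v\mid z)=z/2$, and let $w$ be uniform and independent of $(v,z)$.

*(Step 1)* Under any $Q\in\mathcal Q(P_{1/2},f_{\sigma,S})$, we have $\mathbb E[zy]=\mathbb E[zf_{\sigma,S}(x)]=\sigma/16$. By Hoeffding's inequality, the sign of $\sum_iz_iy_i$ equals $\sigma$ except with probability at most $e^{-n/512}$.

*(Step 2)* Let $Q_0$ have design $P$, with $y$ a sign of conditional mean $z/8$, independent of $x$ given $z$. Then $Q_0\in\mathcal Q(P,f_{+,S})$ for every $S$.

Define $Q_S$ by $dQ_S/dQ_0=1+z\chi_S(w)$. This leaves the law of $(v,z,y)$ unchanged and forces $\chi_S(w)=z$. Under $Q_S$,
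$$\mathbb E(f_{-,S}(x)\mid z)=\tfrac14(-z/2+z)=z/8,$$
so the moment condition holds for $f_{-,S}$. The set must therefore contain $+1$ with probability at least $1-\alpha$ under $Q_0^N$. It must contain $-1$ with probability at least $1-\alpha$ under the uniform mixture $\bar Q$ of the laws $Q_S^N$.

*(Step 3)* Under $Q_0$, the product $(1+z\chi_S)(1+z\chi_{S'})$ has mean $1+\mathbf 1\{S=S'\}$. Hence, for $N\le d$,
$$\chi^2(\bar Q\,\|\,Q_0^N)=\frac{2^N-1}{2^d-1}\le2^{N-d}.$$
The total variation distance between $\bar Q$ and $Q_0^N$ is thus at most $2^{(N-d)/2}$. Under $Q_0^N$, the set contains both signs with probability at least $1-2\alpha-2^{(N-d)/2}$. ∎
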